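# Max Flow with bounded-length paths in series-parallel networks: integrality gap, prices, and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** Max Flow on paths of at most $B$ arcs has integrality gap $\Theta(B)$, and so does the dual cut problem. For cuts this order of growth already occurs in series-parallel networks. We show that flows behave differently. In every two-terminal series-parallel network with integer capacities, and for every $B$, the continuous optimum is at most 27 times the integral optimum, with no violation of the length bound. The constant cannot be lowered below $107/52$. The result fails at treewidth three, where we construct planar networks with gap $\Omega(\log B/\log\log B)$. The upper bound uses Brouwer's fixed point theorem. It gives a polynomial-time estimate of the integral optimum, but not a polynomial algorithm for finding the paths.

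**Mathematics Subject Classification** 90B10 · 90C27 · 05C21

## 1 Introduction

When flow may use only paths of at most $B$ arcs, neither Max Flow nor Min Cut need have an integral optimum. Mahjoub and McCormick [14] showed that both integrality gaps are $\Theta(B)$. Their two lower bounds have different origins. The bound for cuts comes from a simple family $\mathcal N_{kp}$ of series-parallel networks. On that family they found the flow gap to be less than 2, and for flows they turned to the grid-based examples of Baier et al. [2].

This raises a question. Is the small flow gap an accident of the networks $\mathcal N_{kp}$, or does their topology force it? The usual route to a bounded gap is closed here. We cannot compare an integral flow with an integral cut, because in $\mathcal N_{kp}$ the cheapest integral cut can be $\Theta(B)$ times too large. Nor can we round each subnetwork separately, because a constant loss at each level of the decomposition would compound.

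In this paper we show that the topology forces a bounded gap. In every two-terminal series-parallel network with integer capacities the flow gap is at most 27, whatever the value of $B$ (Theorem 3.5). It can exceed 2 (Proposition 2.1). One might then guess that a large gap requires a large grid minor, but there are planar networks of treewidth three with integral optimum 1 and arbitrarily large continuous optimum (Theorem 2.2). Together these results settle every class of graphs closed under minors and 2-sums. If the network, with an edge added between its terminals, ranges over such a class, then the gap is bounded exactly when the class omits $K_4$ (Corollary 3.6). Directed and undirected networks are both covered.

The upper bound has two steps. We first identify a kind of fractional flow, which we call ranked, that can be rounded in one pass over the decomposition. Ranked flows do not form a convex set, so we then use a fixed point argument on arc prices, in place of LP duality, to show that a large one exists.

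## 2 Bounded-length paths in series-parallel networks

### 2.1 The formal model

Let $\mathcal N=(N,E)$ be a network with source $s$, sink $t$, and non-negative integer capacities $u_e$. We give each arc a positive integer length $\ell_e$. This is equivalent to counting arcs, since $e$ can be subdivided into $\ell_e$ arcs. For any vector $y$ and index set $A$ we write $y(A)=\sum_{a\in A}y_a$.

An $s$–$t$ path $P$ is *short* if $\ell(P)\le B$, and $\mathcal P(B)$ is the set of short paths. As in [14] we consider

$$
(\text{Max }B\text{PF})\qquad \max\Big\{\sum_{P\in\mathcal P(B)}x_P \;:\; \sum_{P\ni e}x_P\le u_e \text{ for all } e\in E,\ \ x\ge 0\Big\}.
$$

Requiring $x$ to be integral gives Int Max $B$PF. We denote the two optimal values by $\nu^*$ and $\nu$, and call $\nu^*/\nu$ the *gap*. Weak duality says that

$$
\text{if } y\ge0 \text{ and } \textstyle\sum_e u_ey_e<\nu^*, \text{ then some short path } P \text{ has } y(P)<1. \tag{1}
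$$

A network is *(two-terminal) series-parallel* if it is a single arc, or is composed of two series-parallel networks $H_1,H_2$. A *series* composition identifies the sink of $H_1$ with the source of $H_2$. A *parallel* composition identifies the two sources and the two sinks.

Fix a binary decomposition tree, and call the subnetworks at its nodes *pieces*. A path *across* a piece runs from its source to its sink. An $s$–$t$ path either uses no arc of a piece $H$ or meets $H$ in a path across it, in which case it *crosses* $H$. This remains true when orientations are ignored, so the directed and undirected problems coincide on series-parallel networks.

A piece $S$ is a *flank* of a piece $K$ if the parent of $S$ is a series piece whose other child contains $K$ (possibly equals $K$). The $s$–$t$ paths crossing $K$ are exactly the unions of a path across $K$ and a path across each flank of $K$.

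For a general network, let $\mathcal N+st$ be the underlying undirected graph with an extra edge $st$. By the treewidth of $\mathcal N$ we mean that of $\mathcal N+st$. It is at most two exactly when $\mathcal N+st$ has no $K_4$ minor. In that case the edges of $\mathcal N$ lying on undirected $s$–$t$ paths, if there are any, form a series-parallel network (Duffin [8]).

### 2.2 Review of related work

Itai et al. [11] proved that Int Max $B$PF is NP-hard for $B\ge5$, and Bley and Neto [4] extended this to $B=4$. Guruswami et al. [10] studied its approximability for large $B$. Baier [1] obtained hardness results and algorithms for outerplanar graphs. The primal–dual algorithm of [14] gives $\nu^*\le B\nu$ in all networks, and the planar examples of [2] have gap $\Omega(B)$. We know of no earlier constant bound for series-parallel networks, and of no earlier family with bounded treewidth and unbounded gap.

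Bounded treewidth is known to help in two nearby problems. Kolman [12] approximates length-bounded *node* cuts within the width of a given tree decomposition. His method deletes bags, and so does not apply to arc capacities. For undirected multi-commodity edge-disjoint paths without length bounds, Chekuri et al. [7] bound the gap by a function of the treewidth, and Ene et al. [9] make that function cubic. Theorem 2.2 shows that no such function exists for a single commodity with a length bound.

Closest in setting is the work of Bhaskar et al. [3]. They seek $k$ arc-disjoint paths in a series-parallel network, and minimize the length of the longest within a factor $O(\log k)$. They thus keep the number of paths and relax the length, whereas we keep the length. A guarantee of their type does not bound $\nu^*/\nu$, since every path found might be slightly too long.

Several of our tools are borrowed. The zigzag in Sect. 2.3 is a relative of Roughgarden's Braess graphs [16], and our chain of zigzags resembles the condensed wall of Bruhn et al. [6]. Cutting sorted fractional mass into unit slots follows Shmoys and Tardos [17], and grouping mass from the leaves of a tree upwards is standard in routing. Formula (2) below is the payment formula of Myerson [15]. The passage from an open cover to a fixed point follows Browder [5]. MacRury et al. [13] also use Brouwer's theorem to bound an integrality gap, for subadditive allocation and with a different map.

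### 2.3 Some examples with large gaps

In this section *heavy* arcs have length one and capacity one, and all other arcs have capacities too large to matter. We begin by showing that the factor 2 observed for $\mathcal N_{kp}$ is not valid for all series-parallel networks.

Put three blocks in series. Block $i$ contains a chain of $n_i$ heavy arcs, each with a parallel *bypass* of length $1+\delta_i$. In parallel with the whole chain is an *express* arc of length $n_i+30$. Take
$$(n_i,\delta_i)=(3,15),\ (5,10),\ (9,6),\qquad B=76 .$$
The heavy arcs have total length 17. So a short path has 59 units to spend, at a cost of $\delta_i$ per bypass and 30 per express arc.

**Proposition 2.1** *This series-parallel network has $\nu=1$ and $\nu^*\ge107/52>2$.*

*Proof* Suppose that two short paths share no heavy arc. Each uses at most one express arc. In a block where neither does, every heavy arc is bypassed by one of them, at a total cost of at least 45, 50 or 54 respectively.

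If at most one of the paths uses an express arc, then together they spend at least $30+45+50>2\cdot59$. Otherwise each has 29 units left, and there is a block where neither uses the express arc. Each can then bypass at most 1 of 3, 2 of 5, or 4 of 9 heavy arcs in that block, which is not enough. Hence $\nu=1$.

Now use three types of short path, spreading the flow of each type uniformly over the choices of bypasses.

| Flow | Block 1 | Block 2 | Block 3 | Cost |
|---|---|---|---|---|
| 29/52 | express | 1 bypass | 3 bypasses | 58 |
| 42/52 | 1 bypass | express | 2 bypasses | 57 |
| 36/52 | 1 bypass | 1 bypass | express | 55 |

The loads on the heavy arcs of the three blocks are $\frac23\cdot\frac{78}{52}$, $\frac45\cdot\frac{65}{52}$ and $\frac69\cdot\frac{29}{52}+\frac79\cdot\frac{42}{52}$. Each equals 1. □

Outside series-parallel networks a single path can saturate a large cut. The *zigzag* $\mathcal Z_k(\delta)$ has nodes $0,\dots,2k-1$ and a *spine* of heavy arcs $i\to i+1$. For $1\le i<k$ it also has a bypass $0\to2i$ of length $2i+\delta$ and a bypass $2i-1\to2i+1$ of length $2+\delta$. The *excess* of a path from $0$ to $2k-1$ is its length minus $2k-1$. The following facts about such paths hold with or without orientations.

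* (Z1) Every path other than the spine uses a bypass, and so has excess at least $\delta$.
* (Z2) Every path uses a heavy arc, because bypasses join nodes of equal parity.
* (Z3) For $0\le h<k$ there is a path $A_h$ of excess at most $(k-1)\delta$ whose only heavy arc is $2h\to2h+1$.

Let $k\ge2$, $\delta_i=k^{k-i}$ and $B\ge k^{k-1}+k(2k-1)$. To form the network $\mathcal M_k$, put $\mathcal Z_k(\delta_1),\dots,\mathcal Z_k(\delta_k)$ in series, with the $i$th zigzag running from $t_{i-1}$ to $t_i$ and with $t_k=t$. Add a source $s$ and, for $1\le i\le k$, an *entry* arc $s\to t_{i-1}$ of length
$$B+1-\delta_i-(k-i+1)(2k-1)\ \ge 1 .$$

Recall that a *2-sum* of two graphs glues them along an edge, which may then be kept or deleted.

**Theorem 2.2** *The network $\mathcal M_k$, directed or undirected, has $\nu=1$ and $\nu^*\ge k/2$. The graph $\mathcal M_k+st$ is built from triangles and copies of $K_4$ by 2-sums. Hence planar networks of treewidth three can have gap $\Omega(\log B/\log\log B)$, even with unit lengths.*

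*Proof* A path that starts with entry arc $i$ is short exactly when its total excess in zigzags $i,\dots,k$ is at most $\delta_i-1$. By (Z1) it then contains the whole spine of zigzag $i$. If two short paths have entry arcs $i\le j$, then by (Z2) they share a heavy arc of zigzag $j$. So $\nu\le1$.

For each $i$ and $h$, follow entry arc $i$, the spine of zigzag $i$, and $A_h$ in every later zigzag. This path is short, since $(k-1)\sum_{j>i}\delta_j=\delta_i-1$. Send $1/(2k)$ along each of these $k^2$ paths. A heavy arc of zigzag $j$ carries at most $\frac12+\frac{j-1}{2k}<1$, so $\nu^*\ge k/2$.

The graph $\mathcal Z_1$ is an edge. To obtain $\mathcal Z_{k+1}$, take $K_4$ on $\{0,2k-1,2k,2k+1\}$, delete the edge $\{0,2k+1\}$, and replace the edge $\{0,2k-1\}$ by $\mathcal Z_k$. So replacing an edge by a zigzag is a sequence of 2-sums with $K_4$. The graph $\mathcal M_k+st$ arises by such replacements from the fan with center $s$ and rim $t_0,\dots,t_k$, which is a 2-sum of triangles. Subdividing an edge is also a 2-sum with a triangle. Finally, 2-sums preserve planarity and treewidth at most three, and for given $B$ we can take $k=\Omega(\log B/\log\log B)$. □

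## 3 The integrality gap of series-parallel networks

In Sects. 3.1–3.3 the network is series-parallel and $\nu^*>0$. We make two normalizations, which change neither $\nu$ nor $\nu^*$.

First, all capacities are one. To arrange this, delete the arcs of capacity zero and any arcs then lying on no $s$–$t$ path, and split each remaining arc into $u_e$ parallel copies.

Second, distinct arc sets have distinct lengths. To arrange this, number the arcs $e_0,\dots,e_{m-1}$, replace $\ell_{e_i}$ by $2^m\ell_{e_i}+2^i$, and replace $B$ by $2^mB+2^m-1$.

### 3.1 Ranked flows can be rounded

A *strand* $\omega$ consists of a short path $Q_\omega$, a weight $x_\omega>0$, a real *rank* $\beta_\omega$, and a *home* $K_\omega$, which is a piece crossed by $Q_\omega$. If $Q_\omega$ crosses $H$, put $\ell_H(\omega)=\ell(Q_\omega\cap H)$. We call $\omega$ a *visitor* of $H$ if $Q_\omega$ crosses $H$ and $K_\omega$ is not properly contained in $H$.

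A *ranked flow* is a finite set of strands with the following properties.

* (R1) The strands using any one arc have total weight at most 1.
* (R2) For each series piece $H$, with children $H_1,H_2$, the visitors of $H$ can be ordered so that both $\ell_{H_1}$ and $\ell_{H_2}$ are non-decreasing.
* (R3) If $S$ is a flank of both $K_\omega$ and $K_{\omega'}$, and $\beta_\omega\ge\beta_{\omega'}$, then $\ell_S(\omega)\le\ell_S(\omega')$.

Its *value* is its total weight.

To round a ranked flow, we collect strands with nearby homes into groups and choose at most one strand from each. Inside the piece where its group forms, the chosen strand may displace one unit of visitors, so we discard that unit. Outside the piece it uses the capacity of its group. The vector $w$ records the weight not yet discarded.

**Grouping Algorithm**

> Set $w\leftarrow x$
>
> For each piece $H$, taking children $H_1,H_2$ before their parent
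>
> > Set $T_H\leftarrow$ the set of visitors of $H$
> >
> > Set $O_H\leftarrow O_{H_1}\cup O_{H_2}$ (or $\emptyset$ if $H$ is an arc), and call Close
> >
> > For each strand $\omega$ with home $H$, move $\omega$ from $T_H$ to $O_H$ and call Close
>
> *Close:* If $x(O_H)\ge3$
>
> > Record $O_H$ as a *group*, and set $O_H\leftarrow\emptyset$
> >
> > Remove $\min\{1,w(T_H)\}$ units of $w$ from the strands of $T_H$, in order of increasing $\ell_H$

Call a group *good* if its final $w$-weight exceeds 1. In each good group choose a *leader*, namely a strand of lowest rank among those with positive final weight.

**Theorem 3.1** *If a series-parallel network has a ranked flow of value $F$, then $F\le9\nu+3$.*

*Proof* Suppose that there are $q$ groups, $g$ of them good. Each strand has weight at most 1, so each group has $x$-weight in $[3,6)$. The strands left in no group weigh less than 3. At most $q$ units are removed in all, and a group that is not good loses at least 2. Thus $2(q-g)\le q$, that is, $q\le2g$. Adding the final weight to the removed weight gives
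$$F\le 3+6g+(q-g)+q\le 9g+3 .$$
It remains to find arc-disjoint short paths, one for each leader.

Consider any moment in the processing of $H$ after $T_H$ and $O_H$ have been set. Let $v(\theta)$ be the current $w$-weight of $\{\omega\in T_H:\ell_H(\omega)\le\theta\}$, and let $d$ be the number of leaders in $O_H$. The members of $O_H$ are never separated, so $d\le1$. We prove the following invariant.

> There are arc-disjoint paths across $H$ of two kinds. Each leader $\omega\notin T_H$ that crosses $H$ has its own path, of length at most $\ell_H(\omega)$. The other paths are *spares*, and for every $\theta$ at least $\lceil v(\theta)\rceil-d$ spares have length at most $\theta$.

When the root is finished its set $T_H$ is empty, so the invariant gives the theorem. Lowering $w$ preserves the invariant. In particular it stays true for a piece that has been finished.

*Moves.* Moving a non-leader only lowers $v$. If a leader $\omega$ is moved, then just beforehand $d=0$ and $v(\ell_H(\omega))\ge w_\omega>0$. So some spare has length at most $\ell_H(\omega)$, and we give it to $\omega$. The invariant now holds with $d=1$.

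*Closing a group.* This replaces $v$ by $(v-1)^+$, and $\lceil(v-1)^+\rceil=(\lceil v\rceil-1)^+$. So the invariant now holds with $d=0$.

We are left with the moment when $H$ is started. If $H$ is an arc, then by (R1) the arc itself suffices as a spare. Otherwise $d=d_1+d_2$, where $d_i$ is the final number of leaders in $O_{H_i}$. If $H$ is parallel, then $T_H$ is the disjoint union of $T_{H_1}$ and $T_{H_2}$, and we take the union of the two families of paths.

*Series pieces.* Order $T_H$ as in (R2). For $1\le i\le\lceil w(T_H)\rceil$, place a *marker* on the first strand at which the running total of $w$ exceeds $i-1$. Delete the first marker, if there is one, when $d=1$. An initial segment of weight $a$ now contains $(\lceil a\rceil-d)^+$ markers. Each of the conditions $\ell_{H_1}\le\theta$, $\ell_{H_2}\le\theta$ and $\ell_H\le\theta$ defines an initial segment.

The *clients* of $H_1$ are the markers and the leaders with home in $H_2$. We claim that they can be given distinct spares of $H_1$, each no longer than the client's value of $\ell_{H_1}$. It is enough to show, for each $\theta$, that there are at least as many spares of length at most $\theta$ as clients with $\ell_{H_1}\le\theta$.

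The set $T_{H_1}$ consists of $T_H$ and the strands with home in $H_2$. Let $a$ and $r$ be the current weights of the strands with $\ell_{H_1}\le\theta$ in these two parts. Then $H_1$ has at least $(\lceil a+r\rceil-d_1)^+$ spares of length at most $\theta$. This suffices if the clients being counted are all markers.

Otherwise they include $b$ leaders outside $O_{H_2}$ and at most $d_2$ leaders inside it, and at least one leader in all. The group of each of the $b$ leaders was recorded within $H_2$, so $H_1$ is a flank of the home of each of its members. By (R3) and the choice of leaders, each such group contributes more than 1 to $r$. A leader in $O_{H_2}$ contributes a positive amount. Hence $r>b$, and
$$
\lceil a+r\rceil-d_1\ \ge\ \max\{\lceil a\rceil,1\}+b-d_1\ \ge\ (\lceil a\rceil-d)^++b+d_2 .
$$
This proves the claim, and the same argument applies to $H_2$.

Each leader with home in $H_1$ or $H_2$ now joins its own path in that child to the spare it received in the other. Each marker joins its two spares into a spare across $H$, of length at most its value of $\ell_H$. There are $(\lceil v(\theta)\rceil-d)^+$ markers with $\ell_H\le\theta$, so the invariant holds. □

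### 3.2 Prices determine routes

Let $y\ge0$ be a vector of arc prices. A natural way to satisfy (R2) and (R3) is to cross each piece along a path minimizing $y(P)+\lambda\ell(P)$, since such paths get shorter everywhere as $\lambda$ grows. But their price can be very large. We therefore slow down the growth of $\lambda$ inside a series piece once the price there approaches 1. This must be done continuously in $y$.

Let $\mathcal C$ be the class of continuous, concave, piecewise linear functions $V:[0,\infty)\to[0,\infty)$ with finitely many breakpoints and non-negative integer slopes. Write $V'$ for the right derivative and $\Delta_V(\tau)$ for the drop in slope at $\tau$. The intercept of the tangent at $\lambda$ is

$$
p_V(\lambda)=V(\lambda)-\lambda V'(\lambda)=V(0)+\sum_{0<\tau\le\lambda}\tau\,\Delta_V(\tau). \tag{2}
$$

Thus $p_V$ is non-negative and non-decreasing, and $V(\lambda)/\lambda$ is non-increasing.

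Fix $\rho\in(1,2]$, which will later tend to 1. For $W\in\mathcal C$, the intercept of the chord between $\rho\mu$ and $\rho^2\mu$ is
$$h_W(\mu)=\frac{\rho W(\rho\mu)-W(\rho^2\mu)}{\rho-1}.$$
This function is continuous, with $h_W(0)=W(0)$. By concavity it is non-decreasing, and

$$
p_W(\rho\mu)\le h_W(\mu)\le p_W(\rho^2\mu). \tag{3}
$$

Put $\Gamma=(\rho^3+\rho^6B)/(\rho-1)$. For each piece $H$ we now define a function $V_H$ and, for each $\lambda\ge0$, a *route* $R_H(\lambda)$ across $H$.

*Arcs.* Put $c_e=\max\{1,y_e\}$, $V_e(\lambda)=y_e+\Gamma(c_e-1)+\lambda\ell_e$ and $R_e(\lambda)=\{e\}$.

*Parallel pieces.* Put $V_H=\min\{V_{H_1},V_{H_2}\}$. Put $R_H(\lambda)=R_{H_i}(\lambda)$, where $V_H=V_{H_i}$ on some interval $[\lambda,\lambda+\varepsilon]$.

*Series pieces.* Put $W=V_{H_1}+V_{H_2}$ and $c_H=\max\{1,W(0)\}$. Let $\mu_H>0$ be the unique solution of

$$
h_W(\mu_H)+\mu_H=\rho^3c_H. \tag{4}
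$$

Let $\varphi_H(\lambda)=\lambda$ for $\lambda\le\mu_H$, and $\varphi_H(\lambda)=\rho\mu_H-(\rho-1)\mu_H^2/\lambda$ for $\lambda\ge\mu_H$. This map is continuous and strictly increasing, and $\varphi_H(\lambda)\le\min\{\lambda,\rho\mu_H\}$. Put

$$
V_H(\lambda)=W(0)+\Gamma(c_H-1)+\int_0^\lambda W'(\varphi_H(\tau))\,d\tau, \tag{5}
$$
$$
R_H(\lambda)=R_{H_1}(\varphi_H(\lambda))\cup R_{H_2}(\varphi_H(\lambda)). \tag{6}
$$

We abbreviate $p_{V_H}$ to $p_H$.

**Lemma 3.2** *The following hold for every piece $H$ and every $\lambda\ge0$.*

*(a) $V_H\in\mathcal C$ and $\ell(R_H(\lambda))=V_H'(\lambda)$. So $\ell(R_H(\lambda))$ is non-increasing in $\lambda$.*

*(b) $y(R_H(\lambda))\le p_H(\lambda)$.*

*(c) If $V_H(\lambda)\le(\rho-1)\Gamma$, then $y(R_H(\lambda))\le\rho^4$.*

*(d) Let $P$ be a path across $H$ with $y(P)\le1$. If $\lambda\le\mu_K$ for every series piece $K\subseteq H$ crossed by $P$, then $V_H(\lambda)\le y(P)+\lambda\ell(P)$.*

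*(e) $V_H(\lambda)$ is continuous in $y$. If $\lambda>0$ is not a breakpoint of $V_H$, then $R_H(\lambda)$ is unchanged by sufficiently small changes in $y$.*

*Proof* We use induction on $H$. For an arc, (a)–(d) are immediate; in (c) the hypothesis gives $c_e\le\rho$. A parallel piece inherits (a)–(c) from the child supplying the route, and (d) from the child containing $P$. So let $H$ be a series piece.

(a) By (5), $V_H'=W'\circ\varphi_H$, which is a non-increasing step function. Now compare with (6).

(b) By induction $y(R_H(\lambda))\le p_W(\varphi_H(\lambda))$. Since $\Delta_{V_H}(\tau)=\Delta_W(\varphi_H(\tau))$ and $\varphi_H(\tau)\le\tau$, formula (2) gives
$$
p_W(\varphi_H(\lambda))=W(0)+\sum_{0<\tau\le\lambda}\varphi_H(\tau)\Delta_{V_H}(\tau)\le p_H(\lambda).
$$

(c) The hypothesis and (5) give $c_H\le\rho$. By (3) and (4),
$$y(R_H(\lambda))\le p_W(\varphi_H(\lambda))\le p_W(\rho\mu_H)\le h_W(\mu_H)\le\rho^4 .$$

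(d) Applying (d) to the children at $\lambda=0$ gives $W(0)\le1$, so $c_H=1$. Thus $V_H=W$ on $[0,\mu_H]$, and we add the inequalities for the two children.

(e) We need one fact about concave functions. Suppose that $W_n\to W$ pointwise in $\mathcal C$ and $\tau_n\to\tau>0$, where $\tau$ is not a breakpoint of $W$. Then $W_n'(\tau_n)\to W'(\tau)$. Indeed, $W$ is linear on some interval $[\tau-2\varepsilon,\tau+2\varepsilon]$, and for large $n$ the number $W_n'(\tau_n)$ lies between the slopes of the chords of $W_n$ over $[\tau-2\varepsilon,\tau-\varepsilon]$ and $[\tau+\varepsilon,\tau+2\varepsilon]$.

Continuity is clear for arcs and parallel pieces. For a series piece, take a convergent sequence of price vectors. By induction $W$ converges pointwise, and so $c_H$ converges. The left side of (4) is strictly increasing in $\mu_H$, so $\mu_H$ converges, and hence $\varphi_H$ converges pointwise. In each case the limit is the object defined by the limiting prices. Since $\varphi_H$ is injective, the fact above shows that the bounded integrand in (5) converges at all but finitely many $\tau$. So $V_H(\lambda)$ is continuous in $y$.

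Finally, for any piece $H$, the same fact shows that $V_H'(\lambda)$ is continuous in $y$ when $\lambda>0$ is not a breakpoint. Being an integer, it is locally constant. By (a) and our second normalization, it determines $R_H(\lambda)$. □

For a piece $K$ and a number $\beta>0$, let $Q^y(K,\beta)$ be the $s$–$t$ path made up of $R_K(\beta)$ and the routes $R_S(\beta)$ across the flanks $S$ of $K$. The next lemma says that restricting attention to these paths costs a factor of about 3 in price and nothing in length.

**Lemma 3.3** *Suppose that some short path $P$ has $y(P)<1$. Then there are a piece $K$ and a number $\beta>0$, not a breakpoint of any $V_H$, such that $Q=Q^y(K,\beta)$ is short and $y(Q)<3\rho^4$.*

*Proof* If $P$ crosses no series piece, then it is a single arc, and we take that arc as $K$. Otherwise let $H$ minimize $\mu_H$ among the series pieces crossed by $P$, and put $\mu=\mu_H$ and $W=V_{H_1}+V_{H_2}$. As in the proof of Lemma 3.2(d) we have $c_H=1$. So $h_W(\mu)+\mu=\rho^3$, and in particular $\mu\le\rho^3$.

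Choose $\beta\in(\rho^2\mu,\rho^3\mu)$ avoiding all breakpoints. For every piece $S$ crossed by $P$, Lemma 3.2(a) and (d) give

$$
p_S(\beta)+\beta\,\ell(R_S(\beta))=V_S(\beta)\le\frac\beta\mu V_S(\mu)\le\rho^3y(P\cap S)+\beta\,\ell(P\cap S). \tag{7}
$$

The right side is at most $\rho^3+\rho^6B=(\rho-1)\Gamma$. So Lemma 3.2(c) gives

$$
y(R_S(\beta))\le\rho^4. \tag{8}
$$

List the flanks of $H_1$ from the root downwards as $S_1,\dots,S_r$, so that $S_r=H_2$. Let $j$ be the least index with $\sum_{i\le j}p_{S_i}(\beta)+\beta\ge\rho^3$, and let $j=r$ if there is none. Let $K$ be the sibling of $S_j$. Then $P$ crosses $K$, and the flanks of $K$ are $S_1,\dots,S_j$. Put
$$\pi=p_K(\beta)+\sum_{i\le j}p_{S_i}(\beta).$$
We have $\pi+\beta\ge\rho^3$. This is clear if $j<r$. If $j=r$, then $K=H_1$, and (3) gives $\pi+\beta\ge p_W(\beta)+\beta\ge h_W(\mu)+\mu=\rho^3$.

Summing (7) over $K,S_1,\dots,S_j$ now yields
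$$
\pi+\beta\,\ell(Q)<\rho^3+\beta\,\ell(P)\le\pi+\beta\,(\ell(P)+1).
$$
Lengths are integers, so $\ell(Q)\le\ell(P)\le B$.

By Lemma 3.2(b) and the choice of $j$, the routes across $S_1,\dots,S_{j-1}$ have total price less than $\rho^3$. By (8) the routes across $S_j$ and $K$ have price at most $\rho^4$ each. Hence $y(Q)<3\rho^4$. □

### 3.3 Large ranked flows exist

Paths $Q^y(K,\beta)$ belonging to different price vectors need not satisfy (R2) and (R3) together. So we look for a single vector $y$ whose own paths support a large flow.

**Theorem 3.4** *A series-parallel network has a ranked flow of value $Z/(3\rho^4)$ for every $Z\in(0,\nu^*)$ and every $\rho\in(1,2]$.*

*Proof* Let $Y=\{y\ge0:y(E)=Z\}$. By (1), Lemma 3.3 applies at every point of $Y$. By Lemma 3.2(e), the path it supplies stays the same near that point. Since $Y$ is compact, it has a finite cover by relatively open sets $U_\omega$, each with a piece $K_\omega$, a number $\beta_\omega$ and a short path $Q_\omega$, such that

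$$
Q^y(K_\omega,\beta_\omega)=Q_\omega\quad\text{and}\quad y(Q_\omega)<3\rho^4\qquad\text{for all }y\in U_\omega. \tag{9}
$$

Take continuous functions $\psi_\omega\ge0$ on $Y$ that sum to 1, with $\psi_\omega=0$ outside $U_\omega$. Define the load vector $f(y)$ by
$$f_e(y)=\sum_{\omega:\,e\in Q_\omega}\psi_\omega(y).$$
The map sending $y$ to the point of $Y$ nearest to $y+f(y)$ is continuous. By Brouwer's theorem it has a fixed point, which we call $y$ from now on. Then $f(y)\cdot y'\le f(y)\cdot y$ for all $y'\in Y$. Concentrating $y'$ on one arc $e$ and using (9), we get
$$
Zf_e(y)\le\sum_\omega\psi_\omega(y)\,y(Q_\omega)<3\rho^4 .
$$
For each $\omega$ with $\psi_\omega(y)>0$, make a strand with path $Q_\omega$, home $K_\omega$, rank $\beta_\omega$ and weight $Z\psi_\omega(y)/(3\rho^4)$. These strands have the stated total weight and satisfy (R1). By (9) they are all built from the routes of the same vector $y$, so (R3) follows from Lemma 3.2(a).

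For (R2), let $\omega$ be a visitor of a series piece $H$. Either $H\subseteq K_\omega$, or $H$ and $K_\omega$ are arc-disjoint. In the second case $Q_\omega$ crosses both children of their lowest common ancestor, which is therefore a series piece, and so $H$ lies in a flank of $K_\omega$. The restriction of a route to a smaller piece that it crosses is again a route. Hence in both cases $Q_\omega\cap H=R_H(\lambda_\omega)$ for some $\lambda_\omega$. By (6) and Lemma 3.2(a), ordering the visitors by decreasing $\lambda_\omega$ gives (R2). □

### 3.4 Which networks have a bounded gap

We now drop the normalizations and combine the two steps.

**Theorem 3.5** *In every directed or undirected two-terminal series-parallel network with integer capacities, and for every $B$, we have $\nu^*\le27\,\nu$.*

*Proof* We may assume that $\nu^*>0$. Theorems 3.1 and 3.4 give $Z/(3\rho^4)\le9\nu+3$. Letting $Z\to\nu^*$ and $\rho\to1$, we get $\nu^*\le27\nu+9$.

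Apply this inequality to $n$ copies of the network in parallel. Both optimal values are multiplied by $n$, so $\nu^*\le27\nu+9/n$ for every $n$. □

When length means the number of arcs, $\nu^*$ can be computed in polynomial time even if $B$ is part of the input [14, Theorem 3.1]. So on series-parallel networks the value of Int Max $B$PF can be estimated within a factor 27 in polynomial time. We do not know how to find that many paths in polynomial time, because Theorem 3.4 relies on a fixed point. We also leave open the best constant in Theorem 3.5, which lies between $107/52$ and $27$.

Finally, the examples of Sect. 2.3 show in what sense the class in Theorem 3.5 is as large as possible.

**Corollary 3.6** *Let $\mathcal G$ be a class of graphs closed under minors and 2-sums. Consider all bounds $B$ and all networks $\mathcal N$ with integer capacities and $\mathcal N+st\in\mathcal G$. If $K_4\notin\mathcal G$, then the gap is at most 27. If $K_4\in\mathcal G$, then $\nu^*$ is unbounded even among networks with $\nu=1$. This holds for directed networks and for undirected networks.*

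*Proof* If $K_4\notin\mathcal G$, then $\mathcal N+st$ has no $K_4$ minor, so the edges on undirected $s$–$t$ paths form a series-parallel network or are absent. In the directed case, an arc pointing against the series-parallel orientation lies on no directed $s$–$t$ path, and we may reverse it and give it capacity zero. Theorem 3.5 now applies. If $K_4\in\mathcal G$, then Theorem 2.2 shows that $\mathcal G$ contains $\mathcal M_k+st$ for every $k\ge2$. □

## References

1. Baier, G.: Flows with Path Restrictions. Ph.D. thesis, TU Berlin (2003)
2. Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., Skutella, M.: Length-bounded cuts and flows. ACM Trans. Algorithms **7**, 4:1–4:27 (2010)
3. Bhaskar, U., Eickhoff, K., Kauther, L., Matuschke, J., Peis, B., Vargas Koch, L.: On the approximability of train routing and the min-max disjoint paths problem. In: Proceedings of ESA (2025); arXiv:2507.03687
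4. Bley, A., Neto, J.: Approximability of 3- and 4-hop bounded disjoint paths problems. In: Proceedings of IPCO, pp. 205–218 (2010)
5. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
6. Bruhn, H., Heinlein, M., Joos, F.: The edge-Erdős–Pósa property. Combinatorica **41**, 147–173 (2021)
7. Chekuri, C., Naves, G., Shepherd, F.B.: Maximum edge-disjoint paths in $k$-sums of graphs. In: Proceedings of ICALP (2013); arXiv:1303.4897
8. Duffin, R.J.: Topology of series-parallel networks. J. Math. Anal. Appl. **10**, 303–318 (1965)
9. Ene, A., Mnich, M., Pilipczuk, M., Risteski, A.: On routing disjoint paths in bounded treewidth graphs. In: Proceedings of SWAT (2016); arXiv:1512.01829
10. Guruswami, V., Khanna, S., Rajaraman, R., Shepherd, B., Yannakakis, M.: Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. J. Comput. Syst. Sci. **67**, 473–496 (2003)
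11. Itai, A., Perl, Y., Shiloach, Y.: The complexity of finding maximum disjoint paths with length constraints. Networks **12**, 277–286 (1982)
12. Kolman, P.: On algorithms for $L$-bounded cut problem. arXiv:1705.02390 (2017)
13. MacRury, C., Neogi, R., Pashkovich, K., Singla, S., Sundaram, S.M., Swamy, C.: Efficient algorithms for online subadditive combinatorial allocations. arXiv:2610.09050 (2026)
14. Mahjoub, A.R., McCormick, S.T.: Max Flow and Min Cut with bounded-length paths: complexity, algorithms, and approximation. Math. Program. **124**, 271–284 (2010)
15. Myerson, R.B.: Optimal auction design. Math. Oper. Res. **6**, 58–73 (1981)
16. Roughgarden, T.: On the severity of Braess's Paradox: designing networks for selfish users is hard. J. Comput. Syst. Sci. **72**, 922–953 (2006)
17. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. **62**, 461–474 (1993)
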